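# A Short Proof of the Local Convergence Rate of a Nonsmooth Levenberg–Marquardt Algorithm for the Mixed Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Gao stated a local convergence theorem for a Levenberg–Marquardt algorithm applied to the mixed complementarity problem. Under their assumptions and the linearization estimate that defines their exponent $p$, we obtain their rate by composing two inequalities: the residual bounds the step, and the step bounds the next residual. The rate estimate holds for all parameter values, rejected steps included. The iterates converge to a solution if the guaranteed order exceeds one or the acceptance threshold is positive. Two examples show that semismoothness cannot replace the linearization estimate, and that for the remaining parameters the iterates can approach the solution set without having a limit.

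## 1. Introduction

*1.1. Background and Motivation.* Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The mixed complementarity problem (MCP) on a box $[l,u]$ asks for $x\in[l,u]$ with $F(x)^T(y-x)\ge0$ for all $y\in[l,u]$. Its solution set $X$ is the zero set of the map $H$ with components

$$H_i(x)=x_i-\operatorname{mid}\bigl(l_i,u_i,x_i-F_i(x)\bigr).\tag{1}$$

Song and Gao [1] solve $H(x)=0$ by a Levenberg–Marquardt (LM) algorithm whose parameter is of size $\|H(x_k)\|^\delta$. They work with a local error bound and a linearization error of order $1+p$. Put

$$\beta=\min\{1+p,\;1+\delta/2\},\qquad \alpha=\beta-\delta/2=\min\{1+p-\delta/2,\;1\}.\tag{2}$$

Their main result [1, Theorem 2] asserts convergence to a solution with a rate $\gamma\in[\alpha\beta,\beta]$. The rate is expressed through the steps, as $\|d_{k+1}\|=O(\|d_k\|^\gamma)$; see [1, (34)]. We give a short, self-contained proof.

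Two points in the printed statement need care.

- The exponent $p$ is defined by the linearization estimate [1, (23)], which is presented there as a consequence of semismoothness. It is a separate hypothesis, and the theorem is false with semismoothness alone. We assume it only at the two points per iteration where [1] uses it.
- It is assumed in [1] that the iterates converge to $X$. If this means convergence to a point, only the rate needs proof, and we prove the rate for all parameters. We use the weaker reading $\operatorname{dist}(x_k,X)\to0$. A limit then exists if $\alpha\beta>1$ or the acceptance threshold $\eta_3$ is positive. For every other choice of $(p,\delta,\eta_3)$ we show that it need not exist.

*1.2. Related Work and Challenge.* The analysis of LM methods under an error bound goes back to Yamashita and Fukushima [2]; see [3] for a survey. Our first inequality is theirs: it compares the LM step with the step to a nearest solution. For smooth maps, a singular value decomposition can give better orders [4, 5]. Those orders are not part of the theorem considered here.

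The closest result is that of Ahookhosh et al. [6, Propositions 2 and 3], for Hölder continuous Jacobians and without an acceptance test. Like [1, 2], they bound the step by the distance to $X$ and then derive a recursion for that distance. In our setting their recursion has exponent $\alpha\beta$, and converting it directly into a recursion for steps gives only $\alpha^2\beta$. The proof in [1] avoids this loss by asserting a distance recursion with exponent $\beta$, which is false in general (Problem 2 below). It also does not check that the steps are accepted.

Our proof needs neither the distance recursion nor the conversion. With $h_k=\|H(x_k)\|$, we show that

$$\|d_k\|=O(h_k^\alpha),\qquad h_{k+1}=O(\|d_k\|^\beta),$$

and the rate $\alpha\beta$ is their composition. The error bound is used once, and rejected steps take one line. For the different class of proximal Newton methods, Lee and Wright [7, Section 2] also estimate the new residual through the step, and they obtain a limit by the same geometric summation that we use.

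Section 2 fixes notation. Section 3 contains the algorithm and the whole proof. Section 4 gives the two counterexamples, on which the proof does not depend.

## 2. Preliminaries

Norms are Euclidean. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ with $C$ independent of $k$ and of the starting point. We write $a_k\asymp b_k$ if also $b_k\lesssim a_k$.

The B-differential $\partial_BH(x)$ consists of the limits of Jacobians $H'(y)$ as $y\to x$ through points of differentiability. The map (1) is Lipschitz on bounded sets, so $\partial_BH$ is nonempty and uniformly bounded on such sets. In particular, the Lipschitz assumption in [1] holds automatically.

For $\lambda>0$, the solution of $(V^TV+\lambda I)d=-V^Tv$ minimizes the convex quadratic $\|v+Vd\|^2+\lambda\|d\|^2$, since the equation says that its gradient vanishes.

## 3. The Algorithm and Its Local Convergence Rate

We recall the algorithm of [1], with stopping tolerance zero and merit function $\frac12\|H\|^2$. Write

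$$H_k=H(x_k),\qquad h_k=\|H_k\|,\qquad h_k^+=\|H(x_k+d_k)\|.$$

**Algorithm 1.** Choose $x_0$, $\delta\in(0,2]$, $\eta_3\in[0,1/4)$, $0<p_1<p_2<1$, $m\in(0,1)$ and $\mu_0,M>0$. For $k=0,1,\dots$, do the following.

*Step 1.* Choose $V_k\in\partial_BH(x_k)$. If $V_k^TH_k=0$, set $d_k=0$ and stop.

*Step 2.* Put $\lambda_k=\mu_kh_k^\delta/(1+h_k^\delta)$ and solve $(V_k^TV_k+\lambda_kI)d_k=-V_k^TH_k$.

*Step 3.* Compute

$$r_k=\frac{h_k^2-(h_k^+)^2}{h_k^2-\|H_k+V_kd_k\|^2}.\tag{3}$$

If $r_k>\eta_3$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise put $x_{k+1}=x_k$.

*Step 4.* Let $\mu_{k+1}$ be $\min\{4\mu_k,M\}$ if $r_k<p_1$, $\max\{\mu_k/4,m\}$ if $r_k>p_2$, and $\mu_k$ otherwise.

*Remark 1.* Every $\mu_k$ lies between the least and the greatest of $\mu_0,m,M$, so $\lambda_k\asymp h_k^\delta$ when $h_k\le1$. The step $d_k$ minimizes

$$q_k(d)=\|H_k+V_kd\|^2+\lambda_k\|d\|^2.$$

Since $q_k(d_k)\le q_k(0)$ and $d_k\ne0$ in Step 3, the denominator in (3) lies in $(0,h_k^2]$. Hence $h_k$ is nonincreasing, and

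$$r_k\ge1-(h_k^+/h_k)^2\quad\text{whenever }h_k^+\le h_k.\tag{4}$$

In particular, *a step with $h_k^+\le h_k/2$ is accepted.*

**Assumption 1.** There are a ball $N$ centered at a solution $\bar x$ and constants $c,L,p>0$ with the following properties.

(i) The iterates lie in $N$, and $\operatorname{dist}(x_k,X)\to0$.

(ii) $c\operatorname{dist}(x,X)\le\|H(x)\|$ for $x\in N$.

(iii) Whenever $x_k\in N$, the estimate

$$\|H(y)-H_k-V_k(y-x_k)\|\le L\|y-x_k\|^{1+p}\tag{5}$$

holds for $y=x_k+d_k$ and for some solution $y=\bar x_k$ nearest to $x_k$.

Estimate (5) is [1, (23)]. Note that $\alpha>0$ and $\beta>1$ in (2).

**Lemma 1.** *Let Assumption 1(ii) and (iii) hold. If $x_k\in N$ and $h_k>0$ is small enough, then*

$$\|d_k\|\lesssim h_k^\alpha,\qquad \|H_k+V_kd_k\|\le h_k/2,\qquad h_k^+\lesssim\|d_k\|^\beta.\tag{6}$$

*Proof.* The error bound gives $\|\bar x_k-x_k\|\lesssim h_k$. By the minimality of $d_k$ and (5) at $\bar x_k$,

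$$\|H_k+V_kd_k\|^2+\lambda_k\|d_k\|^2\le q_k(\bar x_k-x_k)\lesssim h_k^{2+2p}+h_k^{2+\delta}\lesssim h_k^{2\beta}.$$

The second term on the left gives $\|d_k\|\lesssim h_k^{\beta-\delta/2}=h_k^\alpha$. The first gives $\|H_k+V_kd_k\|\lesssim h_k^\beta$, so this norm is at most $h_k/2$ for small $h_k$. It follows that $h_k\le2\|V_kd_k\|\lesssim\|d_k\|$. Now (5) at $x_k+d_k$ yields

$$h_k^+\lesssim h_k^\beta+\|d_k\|^{1+p}\lesssim\|d_k\|^\beta.\qquad\square$$

**Theorem 1.** *Let Algorithm 1 generate an infinite sequence, and let Assumption 1 hold.*

(a) *For all parameter values, $\|d_{k+1}\|=O(\|d_k\|^\gamma)$ with $\gamma=\alpha\beta$.*

(b) *If $\alpha\beta>1$ or $\eta_3>0$, then $x_k$ converges to some $x^*\in X$.*

(c) *If $\alpha\beta>1$, then all but finitely many steps are accepted, and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{\alpha\beta})$.*

*Proof.* Since $h_k\lesssim\operatorname{dist}(x_k,X)\to0$, the estimates (6) hold for large $k$. We consider only large $k$.

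(a) An accepted step has $h_{k+1}=h_k^+$. A rejected step has $h_{k+1}=h_k<2h_k^+$ by Remark 1. In both cases (6) gives

$$\|d_{k+1}\|\lesssim h_{k+1}^\alpha\lesssim\|d_k\|^{\alpha\beta}.\tag{7}$$

(b) If $\alpha\beta>1$, then $h_k^+\lesssim h_k^{\alpha\beta}$ by (6), so $h_k^+\le h_k/2$ and the step is accepted. If $\eta_3>0$, the denominator in (3) is at least $\frac34h_k^2$ by (6), so an accepted step has $h_{k+1}^2\le(1-\frac34\eta_3)h_k^2$.

In either case, each accepted step multiplies the residual by at most a fixed $\theta<1$. Rejected steps do not move the iterate, so

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\lesssim\sum_{i\ge0}(\theta^ih_k)^\alpha\lesssim h_k^\alpha.\tag{8}$$

Thus $x_k$ has a limit $x^*$, and $H(x^*)=0$ because $h_k\to0$.

(c) Acceptance was shown in (b). By (8) and (7),

$$\|x_{k+1}-x^*\|\lesssim h_{k+1}^\alpha\lesssim\|d_k\|^{\alpha\beta}=o(\|d_k\|).$$

As $d_k=x_{k+1}-x_k$, the triangle inequality gives $\|d_k\|\le2\|x_k-x^*\|$. Substituting this in the last display proves the claim. $\square$

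The passage from steps to errors in (c) is standard; compare [4]. The same sum (8) also shows that a good starting point makes Assumption 1(i) unnecessary when $\alpha\beta>1$.

**Corollary 1.** *Let Assumption 1(ii) and (iii) hold, let $\alpha\beta>1$, and let $x_0$ be close enough to $\bar x$. Then Algorithm 1 either stops at a solution or satisfies Assumption 1(i), and hence all conclusions of Theorem 1.*

*Proof.* The residual $h_0$ is small. As long as $x_0,\dots,x_k\in N$, each step at least halves the residual, as in (b), so $\|x_{k+1}-x_0\|\lesssim h_0^\alpha$ and $x_{k+1}\in N$. By induction the iterates stay in $N$ and $h_k\le2^{-k}h_0$. For an infinite sequence, (ii) now gives (i). A stop with $h_k>0$ would have $d_k=0$, contradicting the middle estimate in (6). $\square$

*Remark 2.* If $\delta\le2p$, then $\alpha=1$ and $\gamma=\beta=1+\delta/2>1$. For $p\ge1$ this covers every $\delta\in(0,2]$. The inequality $\gamma\le\beta$ in [1] can refer only to the exponent in an upper estimate, because the actual order may be larger. For example, $H(x)=x$ gives $x_{k+1}=\lambda_kx_k/(1+\lambda_k)$, which has order $1+\delta>\beta$.

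## 4. Counterexamples

**Problem 1 (semismoothness cannot replace (5)).** Analyses of nonsmooth equations with nonisolated solutions commonly impose conditions beyond the error bound [8, 9]. The following example shows that one is needed here. Its mechanism is the classical zigzag of the relaxation method for linear inequalities [10].

Take the unit vectors $a=(1,0)^T$ and $b=(-3/5,4/5)^T$, the map $F(x)=(b^Tx,0)^T$, and the box $[0,1]\times[-1,1]$. Near the solution $\bar x=0$,

$$H(x)=\bigl(\min\{a^Tx,b^Tx\},\,0\bigr)^T.$$

This map is piecewise affine, hence strongly semismooth, which corresponds to $p=1$. The vector $z=(1,2)^T$ has $a^Tz=b^Tz=1$. Therefore $x-\min\{a^Tx,b^Tx\}\,z$ is a solution for small $x$, and the error bound holds with $c=1/\sqrt5$.

Start at $x_0=(0,-t)^T$, with $t>0$ so small that $\lambda_k\le1/20$ for all $k$. We claim that the numbers $a^Tx_k$ and $b^Tx_k$ are, in some order, $-h_k$ and $-\sigma_k$ with $0\le\sigma_k\le h_k/10$. This holds for $k=0$.

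Suppose it holds for $k$, and let $v\in\{a,b\}$ attain $-h_k$. Then $d_k=h_kv/(1+\lambda_k)$. Since $a^Tb=-3/5$, the two numbers at $x_k+d_k$ are $-h'$ and $-\sigma'$, where

$$h'=\sigma_k+\frac{3h_k}{5(1+\lambda_k)}\in\Bigl[\frac47h_k,\frac7{10}h_k\Bigr],\qquad \sigma'=\frac{\lambda_kh_k}{1+\lambda_k}\le\frac{h_k}{21}\le\frac{h'}{10}.$$

The step is accepted by (4), and the claim follows.

Thus $x_k\to0$, and Assumption 1(i) and (ii) hold. However, $\|d_{k+1}\|\asymp\|d_k\|$. The convergence is only linear, whereas $p=1$ would give order $1+\delta/2$.

**Problem 2 (the condition in Theorem 1(b) is needed).** Fix any $p>0$ and $\delta\in(0,2]$ with $\alpha\beta\le1$, and take $\eta_3=0$ and $\mu_0=M=1$. We construct an MCP satisfying Assumption 1 whose iterates have no limit. Spiraling descent paths are a classical source of such examples (see [11]), and interpolating prescribed iterates is also a standard device (see [12]).

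Since $\beta>1$, we have $\alpha<1$. Hence $p<\delta/2\le1$ and $\beta=1+p$, and the condition $\alpha\beta\le1$ reads $\beta^2\le1+\beta\delta/2$.

*The iterates.* Write $x=(s,t)\in\mathbb R^2\times\mathbb R$. For $k\ge K$, with $K$ large, put

$$s_k=\Bigl(1+\frac1{\log k}\Bigr)(\cos\log k,\ \sin\log k),\qquad x_k=(s_k,0).$$

Write $s_{k+1}-s_k=\ell_ke_k$ with $\|e_k\|=1$ and $\ell_k>0$, so that $\ell_k\sim1/k$.

For $j>k$ we have $\|s_j-s_k\|>2/(3k)$. Indeed, if $\log(j/k)\le\pi$, the angle between the two points forces a distance of at least $2\sin(\frac12\log(1+1/k))\sim1/k$. Otherwise their norms differ by at least $1/\log k-1/(\log k+\pi)$, which exceeds $1/k$.

*The map.* Define

$$h_k=k^{-\beta},\qquad\lambda_k=\frac{h_k^\delta}{1+h_k^\delta},\qquad a_k=2\ell_k\sqrt{\lambda_k},\qquad b_k=\sqrt{h_k^2-a_k^2}.$$

Here $\sqrt{\lambda_k}\le h_k^p$ and $a_k\lesssim k^{-1-\beta\delta/2}\le h_k^\beta$, so $b_k\sim h_k$. Choose a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/3,\infty)$. Set

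$$g(s)=\sum_{k\ge K}\chi\bigl(k\|s-s_k\|\bigr)\,b_k\Bigl(1-\frac{e_k^T(s-s_k)}{\ell_k}\Bigr),$$

$$w(x)=\sum_{k\ge K}\chi\Bigl(\frac{\|x-x_k\|}{h_k}\Bigr)\Bigl(a_k-\sqrt{\lambda_k}\,e_k^T(s-s_k)\Bigr).$$

In each sum the supports are disjoint. For $i=0,1,2$, the derivatives of order $i$ of the $k$th term are $O(\rho^{1+p-i})$, where $\rho=1/k$ for $g$ and $\rho=h_k$ for $w$. Both series therefore converge in $C^1$. Between points $x$ and $y$, the gradient of one term changes by

$$O\bigl(\min\{\rho^p,\rho^{p-1}\|x-y\|\}\bigr)=O(\|x-y\|^p).$$

At most two terms of each sum contribute to this change, so $\nabla g$ and $\nabla w$ are $p$-Hölder continuous.

Let $F(x)=(t+g(s),\,w(x),\,0)^T$, take the box $[-10,10]^3$, and let $N$ be the ball of radius $3$ about $\bar x=(1,0,0)$. Then $H=F$ on $N$, and $H(\bar x)=0$.

On the support of the $k$th term of $w$ we have $|t|\le h_k/3$ and $g(s)=b_k(1+O(kh_k))\sim h_k$. Thus $w$ vanishes on the graph $t=-g(s)$. For $x\in N$ the point $(s,-g(s))$ is therefore a solution, and

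$$\operatorname{dist}(x,X)\le|t+g(s)|\le\|H(x)\|.$$

This is Assumption 1(ii).

*The run of the algorithm.* We have $H(x_k)=(b_k,a_k,0)^T$, whose norm is $h_k$. The rows of $V_k$ are $(-b_ke_k^T/\ell_k,\,1)$, $(-\sqrt{\lambda_k}\,e_k^T,\,0)$ and $0$. For $d=x_{k+1}-x_k=(\ell_ke_k,0)$ this gives

$$H_k+V_kd=\bigl(0,\ \ell_k\sqrt{\lambda_k},\ 0\bigr)^T,\qquad V_k^T(H_k+V_kd)=-\lambda_kd.$$

So $d$ is the LM step when $\mu_k=1$. Its ratio

$$r_k=\frac{h_k^2-h_{k+1}^2}{h_k^2-a_k^2/4}$$

is positive and tends to zero, so it lies in $(0,p_1)$ for large $K$. The step is accepted, and $\mu_{k+1}=1$.

Started at any $x_k$, the algorithm therefore follows the prescribed sequence. Assumption 1(i) holds because $h_k\to0$, and (iii) holds because $H'$ is $p$-Hölder continuous on $N$. Yet every point of the unit circle in the plane $t=0$ is a cluster point of the iterates. In particular, there is no limit, although the starting point can be taken arbitrarily close to $\bar x$.

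Finally, $\operatorname{dist}(x_k,X)\asymp k^{-\beta}$. Hence the recursion $\operatorname{dist}(x_{k+1},X)=O(\operatorname{dist}(x_k,X)^\beta)$ asserted in [1, (30)] fails in this example, while the step estimate of Theorem 1(a) holds.

## 5. Conclusions

Under Assumption 1, the rate $\alpha\beta$ stated by Song and Gao follows by composing a bound for the step in terms of the residual with a bound for the next residual in terms of the step. When $\alpha\beta>1$ or $\eta_3>0$, one geometric series then gives convergence to a solution. This condition on $(p,\delta,\eta_3)$ cannot be weakened, and the linearization hypothesis cannot be replaced by semismoothness.

## References

[1] L. Song and Y. Gao, "A modified nonsmooth Levenberg–Marquardt algorithm for the general mixed complementarity problem," research article.

[2] N. Yamashita and M. Fukushima, "On the rate of convergence of the Levenberg–Marquardt method," *Computing Supplementa*, vol. 15, pp. 239–249, 2001.

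[3] A. Fischer, A. F. Izmailov, and M. V. Solodov, "The Levenberg–Marquardt method: an overview of modern convergence theories and more," *Computational Optimization and Applications*, vol. 89, pp. 33–67, 2024.

[4] J. Fan and Y. Yuan, "On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption," *Computing*, vol. 74, pp. 23–39, 2005.

[5] Y. Chen, X. Yan, and B. Zheng, "A structured Levenberg–Marquardt method for binary tensor completion," arXiv:2611.27382, 2026.

[6] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong, "Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity," arXiv:1703.07461.

[7] C.-P. Lee and S. J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470, 2026.

[8] F. Facchinei, A. Fischer, and M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions," *Mathematical Programming*, vol. 146, pp. 1–36, 2014.

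[9] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov, "Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions," *Computational Optimization and Applications*, vol. 63, pp. 425–459, 2016.

[10] S. Agmon, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics*, vol. 6, pp. 382–392, 1954.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.
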